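\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\np}{\ensuremath{\mathbf{NP}}}
\newcommand{\pp}{\ensuremath{\mathbf{PP}}}
\newcommand{\ppp}{\ensuremath{\mathbf{P}^{\mathbf{PP}}}}
\newcommand{\shp}{\ensuremath{\#\mathbf{P}}}
\newcommand{\postbpp}{\ensuremath{\mathbf{PostBPP}}}
\newcommand{\ch}{\ensuremath{\mathbf{CH}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}{Problem}

\title{Additive, Relative and Exact Maximum Entropy Queries\\ Based on Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
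\maketitle

\begin{abstract}
Given consistent rational frequencies of an antimonotonic family of itemsets, the Maximum Entropy principle assigns a frequency to every other itemset. Tatti proved that comparing this frequency with a threshold is \pp-hard. We give matching upper and lower bounds for three versions of the question. With an inverse polynomial additive gap it is complete for promise \postbpp, and so it can be answered in randomised polynomial time with an {\np} oracle. With a constant multiplicative gap it is \ppp-complete. Thus a factor two estimate cannot be found within the polynomial hierarchy unless the hierarchy collapses, in contrast to inference in models whose parameters are given. With no gap the question is polynomial-time Turing equivalent to testing the sign of a straight-line program with weighted counting instructions, and it lies in the counting hierarchy. The lower bounds hold for itemsets of at most two items whose frequencies are multiples of $1/8$ and come from a given data set.
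\end{abstract}

\section{Introduction}
Suppose that three events have probability $0.4$ each, and that any two of them occur together with probability $0.2$. How often do all three occur? The Maximum Entropy answer is the root $f \approx 0.115$ of
\[
f^4 = (0.2-f)^3(0.4-f).
\]
The answer is irrational. It is obtained by solving an equation, which would not be needed if the same query were put to a Bayesian network with known tables.

In general we know the probabilities of a family of conjunctions, closed under taking subconjunctions, and we ask for the Maximum Entropy (MaxEnt) probability $f$ of one more conjunction. In data mining the conjunctions are called itemsets, their probabilities are called frequencies, and $f$ is used to estimate the answer to a database query~\cite{pavlov}. Computing $f$ involves two tasks: fitting a model to the frequencies, and summing over the fitted model. Tatti~\cite{tatti} showed that comparing $f$ with a threshold is \pp-hard. In his reduction the fitted model is known in advance, so the bound measures the cost of the sum alone. It leaves open what fitting adds, and hence what the complexity of the query is.

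We show that the answer depends on the kind of error that is allowed. Throughout, the frequencies are rational and are promised to be consistent.
\begin{enumerate}
\item With an inverse polynomial \emph{additive} error, fitting adds nothing. The frequencies can be turned in polynomial time into a circuit whose uniformly random satisfying assignment yields an approximate MaxEnt sample. The query is complete for promise \postbpp, the class that captures rejection sampling (Section~\ref{sec:add}).
\item With a constant \emph{relative} error, fitting adds a great deal. A single MaxEnt distribution can carry out polynomially many exact counts, each depending on the previous ones, and display the outcome in the order of magnitude of one frequency. The query is \ppp-complete (Section~\ref{sec:rel}).
\item With \emph{no} error, the query is polynomial-time Turing equivalent to finding the sign of an integer built by additions, subtractions, multiplications and weighted counts. It lies in the counting hierarchy (Section~\ref{sec:exact}).
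\end{enumerate}

The second result separates MaxEnt from ordinary probabilistic inference. In a Bayesian network or a Markov random field with given rational tables, the probability of any conjunction can be estimated within a factor of two in randomised polynomial time with an {\np} oracle~\cite{stockmeyer}. Such an algorithm for MaxEnt would collapse the polynomial hierarchy, even if only frequencies of single items and pairs were given. Section~\ref{sec:related} compares the results with earlier work and records the sources of the techniques.

\section{Preliminaries}
An \emph{itemset} is a set of coordinates, called \emph{items}, of $\Omega = \set{0,1}^K$. Its \emph{frequency} under a distribution on $\Omega$ is the probability that all its items equal $1$. A \emph{data set} is a list of vectors of $\Omega$, identified with its empirical distribution. A family of itemsets is \emph{antimonotonic} if it is closed under taking subsets.

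An \emph{instance} consists of an explicitly listed antimonotonic family $\mathcal{F}$, rational numbers $\theta_F$ for $F \in \mathcal{F}$, and a query itemset $B$. We are promised that some distribution has the frequencies $\theta$. Among such distributions exactly one maximises the entropy $H(p) = -\sum_x p(x)\log p(x)$, and $f$ denotes the frequency of $B$ under it. An instance is \emph{simple} if $B$ and all members of $\mathcal{F}$ have at most two items, each $\theta_F$ is a multiple of $1/8$, and a data set with the frequencies $\theta$ is supplied. Logarithms are natural unless a base is shown, and $\norm{\cdot}$ is the maximum norm.

All our problems are promise problems: an algorithm has to be correct only on inputs that keep the promise. Hardness refers to polynomial-time many-one reductions. A problem is in {\postbpp} (also called $\mathbf{BPP}_{\mathrm{path}}$~\cite{han}) if there is a randomised polynomial-time algorithm that may give up, that answers with positive probability, and that is correct with probability at least $2/3$ given that it answers. Such problems can be solved in randomised polynomial time with an {\np} oracle~\cite{han,stockmeyer}. The class $\ppp = \mathbf{P}^{\shp}$ contains the polynomial hierarchy~\cite{toda}. The \emph{counting hierarchy} {\ch} is the union of $\pp, \pp^{\pp}, \ldots$

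It is convenient to work with more general constraints. A \emph{system} $(X,\phi)$ consists of a set of \emph{states} $X \subseteq \set{0,1}^n$ and a map $\phi \colon X \to \mathbb{Z}^d$, both given by Boolean circuits. We write $s$ for the size of this description and $M \geq 1$ for a known integer bound on $\norm{\phi(x)}$; we can always take $M \le 2^s$. A distribution on $X$ is \emph{feasible} if $\E\phi = 0$. We consider only systems that have a feasible distribution, and $p^*$ denotes the one with the largest entropy. An instance is a special case: take $X = \Omega$, and let $\phi_F$ be the indicator of $F$ minus $\theta_F$, multiplied by the denominator of $\theta_F$.

A system is \emph{regular} if $0$ is an interior point of $\conv\phi(X)$. Equivalently, the vectors $\phi(x)$ span $\R^d$ and some combination of all of them with positive coefficients vanishes. We use two standard facts~\cite{csiszar75}. First, the support of $p^*$ contains the support of each feasible $q$, and
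\begin{equation}
\norm{q-p^*}_1^2 \leq 2\left(H(p^*) - H(q)\right).
\label{eq:pinsker}
\end{equation}
Second, in a regular system the function
\[
Z(\lambda) = \sum_{x \in X} e^{\ip{\lambda,\phi(x)}}
\]
is strictly convex and has a minimiser $\lambda^*$, and $p^*(x) = e^{\ip{\lambda^*,\phi(x)}}/Z(\lambda^*)$.

The terms of $Z(\lambda^*)$ can be doubly exponentially small, so we need estimates that do not depend on their sizes. Part (i) of the next lemma is a known property of weighted least squares; see~\cite{bental,vavasis}. Put $\chi = (dM)^d$.

\begin{lem}
\label{lem:stable}
Let $(X,\phi)$ be regular.
\begin{enumerate}
\item[(i)] If $w\colon X \to (0,\infty)$, $r \colon X \to \R$ and $\sum_x w(x)\phi(x)\phi(x)^{T}\Delta = \sum_x w(x)r(x)\phi(x)$, then $\norm{\Delta} \leq \chi\norm{r}$.
\item[(ii)] For $h \colon X \to \R$ let $\lambda(h)$ minimise $\sum_x e^{h(x) + \ip{\lambda,\phi(x)}}$. Then $\norm{\lambda(h') - \lambda(h)} \leq \chi\norm{h'-h}$.
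\end{enumerate}
\end{lem}
\begin{proof}
For a set $I$ of $d$ states let $w_I = \prod_{x \in I}w(x)$, let $A_I$ be the matrix with rows $\phi(x)$, $x \in I$, and let $A_I^j$ be $A_I$ with its $j$th column replaced by the values of $r$. Cramer's rule and the Cauchy--Binet formula give
\[
\Delta_j = \frac{\sum_I w_I \det A_I \det A_I^j}{\sum_I w_I (\det A_I)^2}.
\]
Since $\det A_I$ is an integer, $\abs{\det A_I} \leq (\det A_I)^2$. Also $|\det A_I^j| \leq d!\,M^{d-1}\norm{r} \le \chi\norm{r}$. This proves (i).

The vector $\lambda(h)$ is determined by $\sum_x w(x)\phi(x) = 0$, where $w = e^{h + \ip{\lambda,\phi}}$. By the implicit function theorem, its derivative along the segment from $h$ to $h'$ solves the equation in (i) with $r = h-h'$. Integration gives (ii).
\end{proof}

\section{Additive MaxEnt Query is PostBPP-complete}
\label{sec:add}
\begin{problem}[\textsc{AddQuery}]
Given an instance, a rational $b$, and $\gamma > 0$ with $1/\gamma$ an integer written in unary, decide whether $f \geq b+\gamma$ or $f \leq b-\gamma$. One of the two is promised to hold.
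\end{problem}

For the upper bound we pick a row from a random data set that nearly has the required frequencies. We give ``nearly'' a one-sided meaning: the data set, together with a few rows of fractional weight, must have the frequencies exactly. As a result we need no assumption on how close the frequencies are to being inconsistent.

\begin{thm}
\label{thr:sampler}
Given a system and a rational $\gamma > 0$, one can construct in time polynomial in $s$ and $1/\gamma$ a satisfiable Boolean circuit with the following property. The first $n$ bits of a uniformly random satisfying assignment have a distribution $q$ with $\norm{q-p^*}_1 \leq \gamma$.
\end{thm}
\begin{proof}
Let $k > d+2$ and $J = k(k-d-2)$. The circuit reads $x_1,\ldots,x_J,y_0,\ldots,y_d \in \set{0,1}^n$. It accepts if they all lie in $X$ and the vector
\[
\nu = -\frac{1}{k(d+2)}\sum_{i=1}^J \phi(x_i)
\]
lies in $\conv\set{\phi(y_0),\ldots,\phi(y_d)}$. This is a linear programming test, so the circuit can be built in time polynomial in $s$ and $k$. Let $A$ be its number of satisfying assignments.

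We first bound $A$ from below. Let $c(\sigma)$ be the number of $k$-tuples of states whose $\phi$-values add up to $\sigma$. Draw $k$ independent states from $p^*$ and let $\sigma$ be this sum. Then $\E\sigma = 0$, and $\sigma$ takes at most $(2kM+1)^d$ values. Writing $D = d\log(2kM+1)$, the chain rule for entropy gives
\[
kH(p^*) \leq D + \E\log c(\sigma).
\]
Apply Carath\'eodory's theorem to the points $(\sigma,\log c(\sigma)) \in \R^{d+1}$. We obtain values $\sigma_1,\ldots,\sigma_{d+2}$ and convex coefficients $\alpha_i$ such that
\[
\sum_i \alpha_i\sigma_i = 0, \qquad \sum_i \alpha_i \log c(\sigma_i) \geq kH(p^*) - D.
\]
Choose integers $0 \leq m_i \leq k\alpha_i$ with sum $k-d-2$. Form $(x_1,\ldots,x_J)$ by concatenating, for each $i$ in turn, any $m_i$ tuples with sum $\sigma_i$. Then
\[
\nu = \sum_i \frac{k\alpha_i - m_i}{d+2}\cdot\frac{\sigma_i}{k} \in \conv\phi(X),
\]
so suitable $y_0,\ldots,y_d$ exist. As $\log c(\sigma_i) \leq kn$, we get
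\begin{equation}
\log A \geq \sum_i m_i\log c(\sigma_i) \geq k^2H(p^*) - kD - (d+2)kn.
\label{eq:count}
\end{equation}

Now take a uniformly random satisfying assignment. By symmetry all the $x_i$ have the same distribution $q$, and subadditivity of entropy gives $\log A \leq JH(q) + (d+1)n$. Since $\E\nu \in \conv\phi(X)$, there is a distribution $q''$ on $X$ with $\E_{q''}\phi = \E\nu$. By the definition of $\nu$, the mixture
\[
q' = \frac{J}{k^2}\,q + \frac{d+2}{k}\,q''
\]
is feasible. Concavity of entropy and Eq.~\ref{eq:count} give
\[
H(q') \geq \frac{J}{k^2}H(q) \geq H(p^*) - \frac{D + (2d+3)n}{k}.
\]
Finally, $\norm{q-q'}_1 \leq 2(d+2)/k$. By Eq.~\ref{eq:pinsker}, a value of $k$ polynomial in $s$ and $1/\gamma$ suffices.
\end{proof}

All our lower bounds are first proved for systems and then translated to itemsets. The translation has one obstacle. By inclusion--exclusion, the frequencies of an antimonotonic family reveal the joint distribution of each member~\cite{tatti}. If we represented the gates of a circuit by itemsets, we would have to state how often each gate fires under $p^*$, and these are the very numbers that are hard to compute. We avoid this by masking the wires with random bits, as is done to protect cryptographic hardware~\cite{isw,trichina}.

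\begin{lem}
\label{lem:mask}
Suppose that we are given a system with $M$ written in unary, a state $x_0$ with $\phi(x_0) = 0$, and circuits for events $Q_1,Q_2,\ldots \subseteq X \times \set{0,1}$. In polynomial time one can construct a family $\mathcal{F}$, frequencies $\theta$ and a data set as in a simple instance, together with items $a_i, a_i'$ whose joint MaxEnt distribution is the following. Draw $x$ from $p^*$, let $c,a_1,a_2,\ldots$ be independent fair bits, and let $a_i' = a_i$ if and only if $(x,c) \in Q_i$.

In particular, the MaxEnt frequency of $\set{a_i,a_i'}$ is $\frac12\Pr[(x,c) \in Q_i]$.
\end{lem}
\begin{proof}
We may assume that $M$ is a power of two. Let $\xi = (x,c,t)$, where $t \in \set{0,\ldots,2M-1}$ is written in binary. For $1 \le j \leq d$ and $0 \leq i < 2M$ define the event
\[
G_{ji} = \set{\xi \mid (t+i) \bmod 2M < \phi_j(x) + M}.
\]
For fixed $j$ and $x \in X$, exactly $\phi_j(x)+M$ of these events occur. Hence, if they all have probability $1/2$, then $\E\phi_j = 0$. Conversely, if $\E\phi_j = 0$ and $t$ is uniform and independent of $x$, then they all have probability $1/2$.

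Take a circuit with input $\xi$ that computes the event $x \in X$, the events $G_{ji}$, and the complements of the $Q_i$, on distinct wires. We use NOT gates, and AND gates with two different input wires. Call the wires for $x \in X$ and for the $G_{ji}$ \emph{constrained}.

We now define the items. There is an item $o$, meant to equal $1$. Each wire $v$ has two items $v^0$ and $v^1$, meant to satisfy $v = v^0 \oplus v^1$. We call $v^0$ the \emph{mask} of $v$. An \emph{adder} applied to items $y,y'$ creates two new items $z,z'$, meant to satisfy $y+y' = z+2z'$. Thus $z = y \oplus y'$ and $z' = yy'$. If $v$ is the output of a gate, then $v^1$ is the item produced by evaluating
\begin{align*}
v^1 &= v^0 \oplus o \oplus u^0 \oplus u^1 && \text{if } v = \neg u,\\
v^1 &= v^0 \oplus u^0w^0 \oplus u^0w^1 \oplus u^1w^0 \oplus u^1w^1 && \text{if } v = u \wedge w,
\end{align*}
with one adder for each product and one for each $\oplus$, from left to right. For each constrained wire $v$ we also apply an adder to $v^0,v^1$, which produces an item equal to $v$. The family $\mathcal{F}$ consists of the empty set, all single items, and all pairs among the four items of each adder.

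Call a vector of $\Omega$ \emph{valid} if $o = 1$ and every adder is correct. Valid vectors correspond bijectively to choices of $\xi$ and of all the masks. For a feasible $q$, let $P_q$ be the distribution on valid vectors in which $x$ follows $q$, while $c$, $t$ and the masks are uniform and independent. Under $P_q$, the inputs of an adder are distributed in one of three ways.
\begin{itemize}
\item For a product they are two independent fair bits, because $u$ and $w$ have different masks.
\item For a $\oplus$ they are a partial sum and the next term. The partial sum contains $v^0$, so it is fair and independent of the term. The term has mean $1/4$, $1/2$ or $1$ according to its form.
\item For a constrained wire they are $v^0$ and $v^0 \oplus v$. Here $v^0$ is fair and independent of $v$, and the mean of $v$ is $1$ for the event $x \in X$ and $1/2$ for each $G_{ji}$.
\end{itemize}
So the frequencies of $\mathcal{F}$ under $P_q$ are known multiples of $1/8$ and do not depend on $q$. We define $\theta$ to be these frequencies.

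Let $P$ be any distribution with the frequencies $\theta$. For each adder, the mean of $(y+y'-z-2z')^2$ is a linear combination of frequencies of $\mathcal{F}$, so it vanishes under $P$ as it does under $P_q$. The frequency of $o$ is $1$. Hence $P$ is supported on valid vectors. The frequencies of the items equal to the constrained wires then show that the distribution $q$ of $x$ under $P$ is feasible. If $\kappa$ is the number of bits in $c$, $t$ and the masks, then
\[
H(P) \leq H(q) + \kappa\log 2 \leq H(p^*) + \kappa\log 2 = H(P_{p^*}).
\]
Thus $P_{p^*}$ is the MaxEnt distribution. We let $a_i,a_i'$ be the two items of the wire that computes the complement of $Q_i$.

It remains to give a data set. Fix $x = x_0$, let $(c,t)$ run through all $4M$ values, and independently let the masks run through a three-wise independent sample space of polynomial size. For example, the $i$th mask can be the value of a random affine function over $\mathbb{F}_2$ at the binary expansion of $i$. The point mass at $x_0$ is feasible, and for fixed $\xi$ each adder depends on at most three masks. Hence this data set has the frequencies $\theta$.
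\end{proof}

\begin{thm}
\label{thr:add}
\textsc{AddQuery} is \postbpp-complete. It is hard already for simple instances with $b = 1/4$ and $\gamma = 1/24$.
\end{thm}
\begin{proof}
Build the circuit of Theorem~\ref{thr:sampler} with accuracy $\gamma/2$. Draw $O(\gamma^{-2})$ independent uniform assignments, and give up unless all of them satisfy the circuit. Otherwise we have independent samples from $q$, and we compare the empirical frequency of $B$ with $b$. By Chebyshev's inequality this is a {\postbpp} algorithm.

For hardness, fix a {\postbpp} algorithm and an input. Let $X$ consist of the random strings on which the algorithm answers, together with one extra state $x_0$. Let $d = 0$, so that $p^*$ is uniform on $X$. Let $Q_1$ be the event that the algorithm answers yes, or that $x = x_0$ and $c = 1$. Since $p^*(x_0) \leq 1/2$, the probability of $Q_1$ is at least $7/12$ for a yes-input and at most $5/12$ for a no-input. Apply Lemma~\ref{lem:mask} with $B = \set{a_1,a_1'}$.
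\end{proof}

\section{Relative MaxEnt Query is P$^{\text{PP}}$-complete}
\label{sec:rel}
An additive estimate says little about a rare itemset. We therefore turn to relative error.

\begin{problem}[\textsc{RelQuery}]
Given an instance and a rational $b > 0$ in binary, decide whether $f > 2b$ or $f < b/2$. One of the two is promised to hold.
\end{problem}

Our upper bound applies however small $f$ is. For this we need a point close to $\lambda^*$. A point where $Z$ is nearly minimal is not enough, since such a point can be wrong about all the small terms. It is right about the largest term, however, and we can fix that term and repeat.

\begin{lem}
\label{lem:param}
With an {\np} oracle, a system can be replaced in polynomial time by a regular system with the same $p^*$. Given a regular system and an integer $r \geq 1$, a rational $\lambda$ with $\norm{\lambda-\lambda^*} \leq 2^{-r}$ can be computed with a {\shp} oracle in time polynomial in $s$ and $r$.
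\end{lem}
\begin{proof}
A state $x$ lies in the support $X'$ of $p^*$ exactly when $-\phi(x)$ lies in the cone generated by $\phi(X)$. By Carath\'eodory's theorem this is an {\np} property, so we can greedily find a basis for the span $W$ of $\phi(X')$. A positive combination of all of $\phi(X')$ vanishes, so $\phi(X')$ generates $W$ as a cone. Hence $X' = \set{x \in X \mid \phi(x) \in W}$, which a circuit can test. Restrict to $X'$ and keep $\dim W$ coordinates of $\phi$ that determine the others on $W$. The new system is regular and has the same feasible distributions.

Now assume regularity and $d \geq 1$. Each facet of $\conv\phi(X)$ has an equation $\ip{c,\cdot} = 1$ with $\norm{c} \leq \chi$, by Cramer's rule. So $\conv\phi(X)$ contains the coordinate vectors multiplied by $\pm 1/\chi$. It follows that $e^{\norm{\lambda^*}/\chi} \leq Z(\lambda^*) \leq Z(0) \leq 2^n$, and $\norm{\lambda^*} \leq n\chi$.

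Let $Y \subseteq X$ be nonempty and given by a circuit, and let $\lambda$ be rational. Then
\begin{equation}
\log\sum_{x \in Y}e^{\ip{\lambda,\phi(x)}}
\label{eq:logsum}
\end{equation}
can be evaluated to polynomially many digits. Indeed, we find a state with the largest exponent by {\np} queries and subtract this exponent from all the others. The terms now lie in $(0,1]$ and their sum is at least $1$. We round the terms and add them with the {\shp} oracle.

The algorithm has $d$ stages. After $i$ stages it holds a rational vector $\lambda_i$ and states $x_1,\ldots,x_i$ whose $\phi$-values are linearly independent. Let $V_i$ be the span of these values, and let $\mu_i$ be the (unknown) minimiser of $Z$ on $\lambda_i + V_i^\perp$. We start with $\lambda_0 = 0$, so that $\mu_0 = \lambda^*$. We will ensure that
\begin{equation}
\norm{\mu_{i+1}-\mu_i} \leq 2^{-r}/d.
\label{eq:drift}
\end{equation}
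Since $\mu_d = \lambda_d$, the vector $\lambda_d$ is then the required output.

Let $i < d$. Cramer's rule gives an integer matrix $U_i$, with entries at most $\chi$ in absolute value, whose columns form a basis of $V_i^\perp$ and some of whose rows form a nonzero multiple of the identity matrix. In particular $\norm{y} \leq \norm{U_iy}$. Put $X_i = \set{x \in X \mid \phi(x) \notin V_i}$. The system $(X_i, U_i^T\phi)$ is regular, because it arises from $(X,\phi)$ by a surjective linear map and the removal of zero vectors. Let $Z_i$ be the part of the sum $Z$ that runs over $X_i$. On $\lambda_i+V_i^\perp$ the difference $Z-Z_i$ is constant, so $\mu_i$ also minimises $Z_i$ there.

The function $y \mapsto \log Z_i(\lambda_i+U_iy)$ is convex and has the form of Eq.~\ref{eq:logsum}. Its minimiser has norm at most $R_i = n\chi+1+\norm{\lambda_i}$. The ellipsoid method minimises a convex function over a cube to within $\varepsilon$, using approximate values only, in time polynomial in the lengths of $\varepsilon$ and of the cube~\cite[Theorem 4.3.13]{gls}. We thus obtain $\lambda_{i+1} = \lambda_i+U_iy$ with $\norm{y} \leq R_i+2$ and
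\[
Z_i(\lambda_{i+1}) \leq e^{\varepsilon}Z_i(\mu_i).
\]
Let $w(x) = e^{\ip{\lambda_{i+1},\phi(x)}}$, and let $x_{i+1}$ maximise $w$ on $X_i$. This completes the stage.

To verify Eq.~\ref{eq:drift}, put $u(x) = \ip{\mu_i-\lambda_{i+1},\phi(x)}$. Optimality of $\mu_i$ gives $\sum_{X_i} w\,ue^{u} = 0$, and therefore
\[
\sum_{X_i} w\,(1-e^u+ue^u) = Z_i(\lambda_{i+1})-Z_i(\mu_i) \leq \varepsilon Z_i(\lambda_{i+1}) \leq \varepsilon 2^n w(x_{i+1}).
\]
For every real $u$ we have $1-e^u+ue^u = \int_0^u te^t\,dt \geq \min(u^2,1)/6$. Hence $\abs{u(x_{i+1})} \leq \eta$, where $\eta = \sqrt{6\cdot 2^n\varepsilon}$, provided that $\eta < 1$. Also $u(x_1) = \cdots = u(x_i) = 0$. By Cramer's rule there is a vector $\delta$ with $\norm{\delta} \leq \chi\eta$ and $\ip{\delta,\phi(x_j)} = -u(x_j)$ for all $j \le i+1$. This means that
\[
\lambda_{i+1}+V_{i+1}^\perp = \mu_i+\delta+V_{i+1}^\perp.
\]
If $i+1 = d$, then $\mu_{i+1} = \mu_i+\delta$. Otherwise note that $\mu_i$ minimises $Z$ on $\mu_i+V_{i+1}^\perp$, and apply Lemma~\ref{lem:stable}(ii) to $(X_{i+1},U_{i+1}^T\phi)$ with $h = \ip{\mu_i,\phi}$ and $h' = \ip{\mu_i+\delta,\phi}$. In both cases $\norm{\mu_{i+1}-\mu_i} \leq 2^{\mathrm{poly}(s)}\eta$. So Eq.~\ref{eq:drift} holds for a suitable $\varepsilon = 2^{-2r-\mathrm{poly}(s)}$, the same in all stages.

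Finally, $R_i$ grows by a factor $O(d\chi)$ per stage. The functions being minimised have Lipschitz constants $2^{\mathrm{poly}(s)}$, so each $y$ may be rounded to a fixed polynomial number of binary places. All numbers therefore have polynomial length.
\end{proof}

\begin{thm}
\label{thr:relupper}
Given an instance and an integer $r \geq 1$, one can decide whether $f = 0$, and otherwise compute $\log f$ to within $2^{-r}$, with a {\shp} oracle in time polynomial in $r$ and the size of the instance. In particular, \textsc{RelQuery} is in \ppp.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:param}. We have $f > 0$ exactly when some state of the regular system has all items of $B$ equal to $1$. In that case $\log f$ is a difference of two expressions of the form in Eq.~\ref{eq:logsum}, taken at $\lambda^*$. Replacing $\lambda^*$ by $\lambda$ changes each of them by at most $dM\norm{\lambda-\lambda^*}$.
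\end{proof}

For the lower bound we make the fitting step run a program. A \emph{positive program} of size $\ell \geq 2$ defines $m \leq \ell$ positive numbers by
\[
v_j = \frac{S_j(v_1,\ldots,v_{j-1})}{T_j(v_1,\ldots,v_{j-1})}, \qquad j = 1,\ldots,m.
\]
Each $S_j$ and $T_j$ has the form $\sum_{y \in Y}\prod_{i<j} v_i^{e_i(y)}$. Here $Y$ is a nonempty set of binary strings of a fixed length at most $\ell$, the exponents lie in $\set{0,\ldots,\ell}$, and both are given by circuits of size at most $\ell$. A step may thus add up exponentially many terms.

One step is easy to imitate, since $zT^2+z^{-1}S^2$ is minimal at $z = S/T$. If we simply add such expressions, however, the later steps pull the earlier variables away from their values. We therefore give each step a much smaller weight than the one before it.

\begin{lem}
\label{lem:simulate}
Suppose that we are given a positive program of size $\ell$ and an integer $g \geq 1$ in binary such that $2^{-g} \leq v_j \leq 2^g$ for all $j$. In time polynomial in $\ell$ and $\log g$ one can construct a system with $M = 2\ell$, a state $x_0$ with $\phi(x_0) = 0$, states $x^+$ and $x^-$, and an integer $k$ with $2^k = O(g\ell^2)$, such that
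\[
\abs{\log\frac{p^*(x^+)}{p^*(x^-)} - \log v_m} \leq 2^{-g}
\qquad\text{and}\qquad
\abs{\log\frac{p^*(x^-)}{\pi}} \leq 1,
\]
where $\pi = 2^{-(m+1)2^k}/(2k+5)$.
\end{lem}
\begin{proof}
We use $d = k+1+m$ positive variables, ordered as $t_0,\ldots,t_k,z_1,\ldots,z_m$. Each variable has a \emph{block} consisting of a left half and a right half:
\[
\begin{array}{lll}
\text{variable} & \text{left half} & \text{right half}\\[2pt]
t_0 & 4t_0 & t_0^{-1}\\[2pt]
t_i \quad (1 \leq i \leq k) & t_it_{i-1}^{-2} & t_i^{-1}t_{i-1}^2\\[2pt]
z_j \quad (1 \leq j \leq m) \qquad & t_k^j\,z_j\,T_j(z)^2 \qquad & t_k^j\,z_j^{-1}S_j(z)^2.
\end{array}
\]
Let $Z$ be the sum of all the blocks and of three further terms $1$, $t_k^{m+1}z_m$ and $t_k^{m+1}$. Expand $Z$ into monomials with coefficient $1$, without collecting equal ones. The states are these monomials, and $\phi(x)$ is the exponent vector of $x$. The three further terms are $x_0$, $x^+$ and $x^-$, in this order. A state within a block is named by its block, its half and a pair of summation indices, so $X$ and $\phi$ have circuits of polynomial size. All exponents are at most $2\ell$ in absolute value. With $\lambda = (\log t,\log z)$, the sum $Z$ is the function $Z(\lambda)$ of this system.

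Let $\lambda^0$ correspond to $t_i = 2^{-2^i}$ and $z_j = v_j$, and let $w(x)$ be the value of the monomial $x$ at this point. Put $\varepsilon = 2^{-2^k}$ and $\Gamma = 2^{4g\ell^2}$. The two halves of each block have the same weight: it is $2$ for $t_0$, it is $1$ for the other $t_i$, and it is $\varepsilon^jS_jT_j$ for $z_j$. Moreover $\Gamma^{-1} \leq S_jT_j \leq \Gamma$. Say that the block of $z_j$ has \emph{level} $j$, and that $x^+$ and $x^-$ have level $m+1$. Level $j$ has weight at most $2\Gamma\varepsilon^j$. So for $j \geq 0$ the levels above $j$ have total weight at most $4\Gamma\varepsilon^{j+1}$.

We now perturb $w$ to weights $w'$ with $\sum_x w'(x)\phi(x) = 0$. This is one equation for each variable. Go through the variables in reverse order, and multiply the left half of the current block by the factor $1+\beta$ that makes the equation of the current variable hold. A block contains no later variable, so the equations already treated remain true. As long as all previous factors lie in $[1/2,2]$, the corrections are bounded as follows.
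\begin{itemize}
\item Outside its block, $z_j$ occurs only at levels above $j$. Hence $\abs{\beta}\,\varepsilon^j\Gamma^{-1} \leq 2\ell\cdot 2\cdot 4\Gamma\varepsilon^{j+1}$, that is, $\abs{\beta} \leq 16\ell\Gamma^2\varepsilon$.
\item Outside its block, $t_k$ occurs only at levels above $0$, and the same bound holds.
\item For $i < k$, the only other block containing $t_i$ is that of $t_{i+1}$. If that block received the correction $\beta'$, it contributes $-2\beta'$ to the equation of $t_i$. Hence $\abs{\beta} \leq 2\abs{\beta'}$.
\end{itemize}
Put $\beta_0 = 2^{k+4}\ell\Gamma^2\varepsilon$ and $\delta = 2\beta_0\chi dM$. Then
\[
\log_2\delta \leq -2^k + 8g\ell^2 + O\bigl((k+\ell)\log(k+\ell)\bigr).
\]
Let $k$ be the least integer with $2^k \geq Cg\ell^2$, where $C$ is an absolute constant large enough to give $\delta \leq 2^{-g-2}$. Then $\beta_0 \leq 1/2$, so by induction every correction satisfies $\abs{\beta} \leq \beta_0$.

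The weights $w'$ are positive. The exponent vectors span $\R^d$, because one monomial from each left half gives a triangular matrix with unit diagonal. Hence the system is regular. In the notation of Lemma~\ref{lem:stable}(ii) we have $\lambda^0 = \lambda(h)$ for $h = \log(w'/w)$, and $\norm{h} \leq 2\beta_0$. So $\norm{\lambda^*-\lambda^0} \leq 2\beta_0\chi$, and every monomial changes by a factor between $e^{-\delta}$ and $e^{\delta}$ when we pass from $\lambda^0$ to $\lambda^*$. Both claims now follow from $w(x^+) = \varepsilon^{m+1}v_m$, $w(x^-) = \varepsilon^{m+1}$ and $2k+5 \leq Z(\lambda^0) \leq 2k+6$.
\end{proof}

\begin{thm}
\label{thr:rel}
\textsc{RelQuery} is \ppp-complete. It is hard already for simple instances.
\end{thm}
\begin{proof}
By Theorem~\ref{thr:relupper} only hardness remains. Fix a language in {\ppp} and an input. In polynomial time we can write the computation as circuits $C_1,\ldots,C_L$, where $C_i$ reads $y \in \set{0,1}^{i-1}$ and $x \in \set{0,1}^n$, with the following meaning. The $i$th oracle answer $\alpha_i$ is $1$ exactly when $C_i(\alpha_1\cdots\alpha_{i-1},x) = 1$ for more than half of all $x$, and the input is accepted exactly when $\alpha_L = 1$. We may assume that $n \geq 8$ and that the number of accepted $x$ is always odd. For the latter, replace a count $A$ out of $2^n$ by $2A+2^n-1$ out of $2^{n+2}$.

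Let $W = 2^{n+L+1}$. We give a positive program that computes numbers $\omega_1,\ldots,\omega_L$ with
\[
W \leq \omega_i \leq W^4 \ \text{ if } \alpha_i = 1, \qquad W^{-4} \leq \omega_i \leq W^{-1} \ \text{ if } \alpha_i = 0.
\]
Suppose that $\omega_1,\ldots,\omega_{i-1}$ are available, and write $\omega^y = \prod_{j<i}\omega_j^{y_j}$. The next step is
\[
\rho = \sum_{(y,x)\colon C_i(y,x) = 1}\omega^y \Bigm/ \sum_{(y,x)\colon C_i(y,x) = 0}\omega^y.
\]
Let $\alpha = \alpha_1\cdots\alpha_{i-1}$, and let $A$ and $R$ be the numbers of $x$ accepted and rejected by $C_i(\alpha,\cdot)$. They are odd and add up to $2^n$, so $A,R \geq 1$ and $\abs{A-R} \geq 2$. For $y \neq \alpha$ we have $\omega^y \leq \omega^\alpha/W$. Hence $\rho = (A+\eta)/(R+\eta')$ with $\eta,\eta' \geq 0$ and $\eta+\eta' \leq 1/2$. It follows that $2^{-n} \leq \rho \leq 2^n$, that $u = (\rho-1)/(\rho+1)$ has the sign of $A-R$, and that $\abs{u} \geq 2^{-n}$.

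Next we repeat $6n$ times the step
\[
\rho \leftarrow \frac{4\rho^2+1}{\rho^2+4}, \qquad\text{which acts on $u$ as}\qquad u \leftarrow \frac{6u}{5(1+u^2)}.
\]
The map on the right is odd, it is increasing on $[0,1]$, and on $[0,1/4]$ it multiplies $u$ by at least $9/8$. Since $(9/8)^6 > 2$, we end with $\abs{u} \geq 1/4$ and with the sign unchanged. Thus $\rho \in [5/3,4]$ if $\alpha_i = 1$, and $\rho \in [1/4,3/5]$ otherwise. We set $\omega_i = \rho^{2(n+L+1)}$.

The program has polynomial size, its last value is $\omega_L$, and Lemma~\ref{lem:simulate} applies with $g = 4(n+L+1)$. Here $2^k$ is polynomial, so $\pi$ has polynomially many digits. Apply Lemma~\ref{lem:mask} with the event $Q_1 = \set{x = x^+}$, and let $B = \set{a_1,a_1'}$ and $b = \pi/2$. Then $f/b = p^*(x^+)/\pi$ is within a factor $3$ of $\omega_L$. So $f > 2b$ if the input is accepted, and $f < b/2$ otherwise.
\end{proof}

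By increasing $n$ we can replace the factor $2$ by any constant. We also see that Theorem~\ref{thr:add} does not extend to conditional frequencies, that is, to confidences of association rules, unless the polynomial hierarchy collapses.

\begin{cor}
Suppose that we are given an instance with $f > 0$ and an item $a$. Deciding whether the MaxEnt probability of $a = 1$, given that all items of $B$ equal $1$, is at least $0.99$ or at most $0.01$ is \ppp-complete.
\end{cor}
\begin{proof}
Membership follows by applying Theorem~\ref{thr:relupper} to $B$ and to $B \cup \set{a}$. For hardness, add the event $Q_2 = \set{x \in \set{x^+,x^-}}$ to the preceding construction, and take $B = \set{a_1,a_2,a_2'}$ and $a = a_1'$. The conditional probability is $p^*(x^+)/(p^*(x^+)+p^*(x^-))$, and $W \geq 2^{10}$.
\end{proof}

\section{Exact MaxEnt Query is Equivalent to PosCount}
\label{sec:exact}
We now come to the problem as it was posed in~\cite{tatti}.

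\begin{problem}[\textsc{EntrQueryDec}]
Given an instance and a rational $b$, decide whether $f > b$.
\end{problem}

Theorem~\ref{thr:rel} shows that this problem is \ppp-hard. Theorem~\ref{thr:relupper} does not solve it, because $f$ and $b$ may agree to exponentially many digits. To describe its complexity we extend the problem \textsc{PosSLP} of Allender et al.~\cite{abkm} by one instruction. A \emph{counting program} is a list of instructions, each of which defines an integer. An instruction gives the constant $1$, or the sum, difference or product of two earlier values, or the weighted count
\[
\sum_{y \in \set{0,1}^h\colon C(y) = 1}\ \prod_{i\colon y_i = 1}u_i,
\]
where $C$ is a Boolean circuit written in the instruction and $u_1,\ldots,u_h$ are earlier values.

\begin{problem}[\textsc{PosCount}]
Given a counting program, decide whether its last value is positive.
\end{problem}

\begin{thm}
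\label{thr:exactupper}
\textsc{EntrQueryDec} can be solved in polynomial time with a \textsc{PosCount} oracle.
\end{thm}
\begin{proof}
By binary search the oracle evaluates {\shp} functions, so Lemma~\ref{lem:param} is available. Let $(X,\phi)$ be the regular system it produces, and let $Q \subseteq X$ be the event that all items of $B$ equal $1$. If $d = 0$, then $f = \abs{Q}/\abs{X}$ and we are done. Assume that $d \geq 1$.

We store rational numbers as pairs of values of one growing counting program. An arithmetic operation appends a constant number of instructions, and a comparison takes a constant number of oracle calls. A weighted count with rational weights is also available. Its denominator is the product of the denominators, and its numerator is a weighted count over the strings formed by $y$ and its bitwise complement.

Write $z^{\phi(x)} = \prod_j z_j^{\phi_j(x)}$. For stored $z_1,\ldots,z_d > 0$ and an integer function $c$ given by a circuit, we can compute $\sum_{x \in X}c(x)z^{\phi(x)}$. It suffices to treat $c \geq 0$. Let $y$ consist of $x$, an integer in $[0,c(x))$, and the binary digits of the positive and negative parts of each $\phi_j(x)$. These digits get the weights $z_j^{2^i}$ and $z_j^{-2^i}$, and the other positions get the weight $1$.

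We approximate $e^{\lambda^*}$ by Newton's method. Given $z$, put $w(x) = z^{\phi(x)}$, solve
\[
\sum_x w(x)\phi(x)\phi(x)^T\Delta = -\sum_x w(x)\phi(x)
\]
by Gaussian elimination, and replace each $z_j$ by $z_j(1+\Delta_j)$. Let $\zeta = \log z-\lambda^*$ and $\Lambda = \chi d^2M^2+4$, and suppose that $\Lambda\norm{\zeta} \leq 1/2$. Then $e^{-\ip{\zeta,\phi(x)}} = 1-\ip{\zeta,\phi(x)}+r(x)$ with $\norm{r} \leq (dM\norm{\zeta})^2$. Substituting this into $\sum_x w(x)e^{-\ip{\zeta,\phi(x)}}\phi(x) = 0$ gives
\[
\sum_x w(x)\phi(x)\phi(x)^T(\Delta+\zeta) = \sum_x w(x)r(x)\phi(x).
\]
By Lemma~\ref{lem:stable}(i), $\norm{\Delta+\zeta} \leq \chi d^2M^2\norm{\zeta}^2$. In particular $\norm{\Delta} \leq 2\norm{\zeta} \leq 1/2$, so $\abs{\log(1+\Delta_j)-\Delta_j} \leq 4\norm{\zeta}^2$. The new error is therefore at most $\Lambda\norm{\zeta}^2$, and after $i$ steps $\Lambda\norm{\zeta} \leq 2^{-2^i}$.

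To start, compute $\lambda$ within $1/(4\Lambda)$ of $\lambda^*$ by Lemma~\ref{lem:param}, and form $z_j = (1+\lambda_j2^{-h})^{2^h}$ by repeated squaring. For $2^h \geq 2\norm{\lambda}$ we have $\abs{\log z_j-\lambda_j} \leq \lambda_j^22^{-h}$, so a polynomial $h$ suffices.

It remains to say when to stop. The number $f-b$ is the only real $y$ for which there is a positive vector $z$ with
\[
\sum_{x \in X}\phi(x)z^{\phi(x)} = 0, \qquad (y+b)\sum_{x \in X}z^{\phi(x)} = \sum_{x \in Q}z^{\phi(x)}.
\]
After clearing denominators these are integer polynomial equations of degree at most $D = 2dM+1$, whose coefficients have a polynomial number $\tau$ of bits. Elimination of the $d$ quantified variables gives a quantifier-free formula in $y$ whose polynomials have degree $D^{O(d)}$ and integer coefficients of $\tau D^{O(d)}$ bits~\cite[Theorem 14.16]{bpr}. The formula defines a single point, so this point is a root of one of its nonzero polynomials. By Cauchy's bound, either $f = b$ or $\abs{f-b} \geq \sigma = 2^{-2^P}$, where $P$ is a fixed polynomial in the input size.

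After polynomially many Newton steps, the quotient $\sum_Q z^{\phi(x)}/\sum_X z^{\phi(x)}$ is within $\sigma/4$ of $f$. We compute $\sigma$ by repeated squaring and compare the quotient with $b+\sigma/2$.
\end{proof}

\begin{thm}
\label{thr:exactlower}
\textsc{PosCount} is polynomial-time many-one reducible to \textsc{EntrQueryDec} on simple instances with $b = 1/4$.
\end{thm}
\begin{proof}
We represent each value $u$ of the counting program as a difference $u^+-u^-$ of positive integers. To process an instruction, substitute these differences for its arguments and expand. Let $u^+$ be $1$ plus the sum of the monomials that appear with a plus sign, and let $u^-$ be $1$ plus the sum of those that appear with a minus sign. In a weighted count a monomial is named by $y$ and by a choice of $u_i^+$ or $u_i^-$ for each $i$ with $y_i = 1$, and its sign is given by the parity of these choices. So $u^+$ and $u^-$ are steps of a positive program, with denominator $1$.

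For the last value $u$, append the step $v_m = 2u^+/(2u^-+1)$. Then $v_m > 1$ if $u > 0$, and $v_m < 1$ otherwise. The program has polynomial size $\ell$, and one step turns a bound $A \geq 2$ on the integers into at most $2^\ell A^{\ell^2}$. Hence we can compute an integer $g$ of polynomial length such that all the integers are at most $2^{g-3}$. Then all values lie in $[2^{-g},2^g]$ and $\abs{\log v_m} > 2^{-g}$. Lemma~\ref{lem:simulate} gives a system in which $p^*(x^+) > p^*(x^-)$ exactly when $u > 0$.

Apply Lemma~\ref{lem:mask}, where $Q_1$ is the event that $x = x^+$, or that $x \notin \set{x^+,x^-}$ and $c = 1$. For $B = \set{a_1,a_1'}$ we obtain $f = \frac14+\frac14\left(p^*(x^+)-p^*(x^-)\right)$.
\end{proof}

\begin{cor}
\textsc{EntrQueryDec} and \textsc{PosCount} are polynomial-time Turing equivalent, and both are in \ch.
\end{cor}
\begin{proof}
It remains to place \textsc{PosCount} in \ch. We follow the argument given for \textsc{PosSLP} in~\cite{abkm}. The last value $u$ of a counting program of size $\ell \geq 2$ satisfies $\abs{u} \leq 2^{E-1}$, where $E = (2\ell)^\ell+1$. So $u > 0$ exactly when the digit of weight $2^E$ in $u-1+2^E$ is $1$. The residue of this number modulo a prime of polynomial length can be computed in polynomial time with a {\shp} oracle, one instruction at a time.

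Conversion from residues to binary notation has \textsc{dlogtime}-uniform threshold circuits of constant depth and polynomial size~\cite{hab}. We apply such a circuit to exponentially many residues. Its gates have names of polynomial length and its input bits can be computed in \ppp. Each of its finitely many layers can be evaluated with one more {\pp} oracle.
\end{proof}

\section{Connections to Related Work}
\label{sec:related}
The problem \textsc{EntrQueryDec}, its \pp-hardness, and the idea of enforcing logical relations by consistent frequencies are due to Tatti~\cite{tatti}. We know of no earlier completeness result for the problem or for its approximate versions.

The difficulty of fitting has been studied through Turing reductions. Singh and Vishnoi~\cite{singh} relate approximate entropy maximisation and counting in both directions, for marginals in the interior of the marginal polytope. Roughgarden and Kearns~\cite{roughgarden} give related reductions for pairwise marginals. Bresler, Gamarnik and Shah~\cite{bresler} and Montanari~\cite{montanari} show that parameters cannot in general be approximated efficiently from marginals unless $\np = \mathbf{RP}$. Agrawal, Wang and Ye~\cite{agrawal} show that computing the MaxEnt parameters of a distribution on permutations is \shp-hard. In these works exact fitting yields exact counting, and coarse fitting yields approximate counting. Theorem~\ref{thr:rel} obtains adaptive exact counting from one constant-factor estimate.

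On the algorithmic side, Straszak and Vishnoi~\cite{straszak} remove the interiority assumption for polytopes with small facet coefficients, and B\"urgisser et al.~\cite{blnw} analyse interior-point methods for explicitly listed states. Their guarantees concern the objective value, the gradient or the total variation distance. Each stage of Lemma~\ref{lem:param} is a computation of this kind, and our bound on $\norm{\lambda^*}$ follows~\cite{singh}. One stage would suffice to place \textsc{RelQuery} in \ppp. The further stages are needed for doubly exponentially small frequencies and for the exact problem. Treating the scales one at a time is in the spirit of the layered least squares of Vavasis and Ye~\cite{vavasis}.

Theorem~\ref{thr:sampler} is a relative of the conditional limit theorem~\cite{csiszar84}, in which the sample space is fixed and the number of samples tends to infinity. Here polynomially many samples serve an exponentially large space. The masked AND gate in Lemma~\ref{lem:mask} is Trichina's~\cite{trichina}, and the general theory of such circuits is due to Ishai, Sahai and Wagner~\cite{isw}. Deciding exact comparisons by Newton's method and a separation bound is an established technique~\cite{abkm,esy}. Arithmetic circuits were encoded in very small probabilities by Etessami and Yannakakis~\cite{ey}. Meiburg~\cite{meiburg} has recently placed the existential theory of the reals in \ch. Our equations have exponentially many terms, and we do not use that result.

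\section{Conclusions}
For consistent rational frequencies of an antimonotonic family, the MaxEnt query is complete for promise {\postbpp} with an inverse polynomial additive gap, complete for {\ppp} with a constant relative gap, and Turing equivalent to \textsc{PosCount} with no gap. The cost of fitting a model is thus invisible in coarse estimates of common events and appears in full in estimates of rare ones.

Some questions remain. Is \textsc{PosCount} in \ppp? A positive answer would place \textsc{PosSLP} there as well. The frequencies in our reductions force some combinations of items to have probability zero, and they are given only for selected pairs. What is the complexity of \textsc{RelQuery} when the frequencies lie well inside the consistent region, or when the frequencies of all pairs are given?

\end{document}
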